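# The critical multiplier of iterative Mahalanobis thresholding in high dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative wavelet thresholding deletes the coefficients exceeding $F$ standard deviations, and it collapses (deletes everything) when $F$ is too small. We determine the critical $F$ for $d$-dimensional coefficients, using the Mahalanobis distance and the normalization by the total sample size $N$ of the scalar algorithm. As $d\to\infty$, the largest critical value over all zero-mean log-concave laws is $\sqrt d+\sqrt{2\ln d}+o(1)$. For i.i.d. generalized Gaussian sources of fixed shape and kurtosis $\kappa$, the critical value is $\sqrt d+\frac12\sqrt{(\kappa-1)\ln d}+o(1)$. Both results hold for the law itself and, in probability, for i.i.d. samples with $N/d$ at least a specified power of $\ln d$. For Gaussian samples with $N\ge(1+\delta)d$, $\delta>0$ fixed, the critical value is $\sqrt d+\sqrt{\frac12(1-d/N)\ln d}+o(1)$ in probability.**

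## I. Introduction

The iterative denoising method of [2], [3] repeatedly removes the wavelet coefficients that are large compared with the standard deviation of the current noise estimate. Ranta, Louis-Dorr, Heinrich and Wolf [1] read it as iterative outlier deletion. Under generalized Gaussian (GG) modelling they obtained a shape-dependent multiplier which guarantees a non-zero noise estimate. They also pointed to the Mahalanobis distance and to the threshold $\chi^2_{d,0.975}$ of [4] as multivariate counterparts.

For scalar GG coefficients, the exact critical multiplier was later found by Lacaux *et al.* [5], who list blocks and dependent coefficients as open directions. In dimension $d$, the closest work is by Dunagan and Vempala [6]. They study essentially the same deletion rule for arbitrary laws on $b$-bit integer vectors, and show that $F^2=O\big(\frac d\varepsilon(b+\ln\frac d\varepsilon)\big)$ retains a fraction $1-\varepsilon$ of the mass. This worst-case bound does not locate the transition for a statistical model.

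This letter locates the transition up to an additive $o(1)$, and so shows how far a multiplier can be lowered. Among zero-mean log-concave laws, with arbitrary dependence between coordinates,

$$F=\sqrt d+\sqrt{2\ln d}+\eta$$

prevents collapse for every fixed $\eta>0$ and all large $d$. For every fixed $\eta<0$, an explicit law collapses. By comparison, the argument of [1], carried over to Gaussian vectors, requires $F$ of order $d^{3/4}$. The mechanism recalls the emergence of the $k$-core of a random graph at mean degree about $k+\sqrt{k\ln k}$ [7].

Section II defines the algorithm. Section III reduces the critical multiplier to a quantile of the Euclidean norm. Section IV treats GG sources, log-concave laws and short Gaussian records. Section V discusses consequences and Section VI concludes.

## II. Iterative thresholding of vector coefficients

Let $w_1,\dots,w_N\in\mathbb R^d$ be coefficient vectors, formed for instance from $d$ channels at the same scale and position. Below, $\mu$ is either their empirical measure $\mu_N$ or a law with a density and finite second moments. Put

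$$\Sigma(K)=\int_K ww^T\,d\mu(w),$$

and assume that $\Sigma(\mathbb R^d)$ is invertible. Starting from $K_0=\mathbb R^d$, the algorithm is:

1) compute $\Sigma_k=\Sigma(K_k)$;
2) set $K_{k+1}=\{w:\ w^T\Sigma_k^{-1}w<F^2\}$, or $K_{k+1}=\emptyset$ if $\Sigma_k$ is singular, and loop.

For $d=1$ this is the algorithm of [1]. By induction, the sets $K_k$ decrease to a set $K_\infty$. The algorithm *collapses* if $\mu(K_\infty)=0$.

Call $K$ *$F$-stable* if $\Sigma(K)$ is invertible and $w^T\Sigma(K)^{-1}w\le F^2$ on $K$. Define

$$F_c(\mu)=\inf\{F:\ \text{an $F$-stable set exists}\}.$$

This number is unchanged by invertible linear maps. We may therefore take a zero-mean law to be *isotropic*, that is, of covariance $I$.

We write $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_p$ for the operator, Hilbert–Schmidt and $L^p$ norms. The monotonicity in the next statement is also used in [6].

**Proposition 1** *a) The algorithm collapses if $F<F_c$ and does not collapse if $F>F_c$. If it does not collapse, $K_\infty$ is $F$-stable and contains every $F'$-stable set with $F'<F$.*

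*b) An $F$-stable set has mass at least $d/F^2$. Consequently,*

$$\mu\{w^T\Sigma_0^{-1}w>F^2\}>1-d/F^2\quad\Longrightarrow\quad F_c\ge F.\tag{1}$$

*Proof:* a) If $K\subset K_k$ is $F'$-stable with $F'<F$, then $\Sigma_k\succeq\Sigma(K)$, so $K\subset K_{k+1}$. Conversely, suppose $\mu(K_\infty)>0$. Then $\Sigma(K_\infty)$ is invertible, either because $\mu$ has a density or, for a sample, because $\Sigma_k$ is eventually constant. Letting $k\to\infty$ shows that $K_\infty$ is $F$-stable.

b) We have $d=\int_Kw^T\Sigma(K)^{-1}w\,d\mu\le F^2\mu(K)$. Since $\Sigma(K)\preceq\Sigma_0$, we also have $K\subset\{w^T\Sigma_0^{-1}w\le F^2\}$. ■

For a sample, write $S=\Sigma_0$, $G_{ij}=w_i^TS^{-1}w_j$ and $D_i=G_{ii}$. The mean of the $D_i$ is $d$.

**Proposition 2** *Suppose that $D_i\le(1-\delta)N$ for all $i$, that $|G_{ij}|\le g$ for $i\ne j$, and that at most $\varepsilon N$ indices satisfy $D_i\ge\rho^2$. If $\varepsilon g\le\delta/2$, then*

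$$F_c(\mu_N)^2\le\rho^2+2\varepsilon g^2/\delta .$$

*Proof:* Take $S=I$. Let $B=\{j:D_j\ge\rho^2\}$ and $\Delta=N^{-1}\sum_{j\in B}w_jw_j^T$. The non-zero eigenvalues of $\Delta$ are those of $(G_{ij}/N)_{i,j\in B}$. Gershgorin's theorem gives $\|\Delta\|\le1-\delta+\varepsilon g\le1-\delta/2$, so $(I-\Delta)^{-1}\preceq I+2\Delta/\delta$. For $i\notin B$ we have $w_i^T\Delta w_i\le\varepsilon g^2$. Hence the points outside $B$ form a stable set at the stated level. ■

## III. A probabilistic approach

For each $d$, let $W$ be an isotropic vector with a density, let $\mu$ be its law, and let $w_1,\dots,w_N$ be independent copies. Limits are taken as $d\to\infty$. We assume that, for fixed $L,\gamma\ge1$,

$$\|W^TMW-\operatorname{tr}M\|_p\le Lp^\gamma\|M\|_{HS}\tag{H}$$

for all symmetric $M$ and all $p\ge2$.

Given $v$ in a fixed compact subset of $(0,\infty)$, put

$$r=\sqrt d+\tfrac12\sqrt{v\ln d}.$$

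We consider two conditions on a random radius $R$. Each is required for all fixed $\eta,q>0$ and all sufficiently large $d$:

$$P(R\ge r+\eta)\le d^{-1/2}(\ln d)^{-q},\tag{T+}$$

$$P(R>r-\eta)\ge d^{-1/2}(\ln d)^{q}.\tag{T−}$$

Observe that $(r\pm\eta)^2=d+z\sqrt{vd}$ with $z=\sqrt{\ln d}\pm2\eta/\sqrt v+o(1)$. Thus both conditions hold if

$$P(R^2>d+z\sqrt{vd})\sim1-\Phi(z)\quad\text{uniformly for }0\le z\le2\sqrt{\ln d},\tag{2}$$

where $\Phi$ is the normal distribution function. The upper bound $2e^{-z^2/2}$ on this range suffices for (T+).

**Proposition 3** *Assume (H), and let $N\ge d(\ln d)^{2\gamma+3}$. If $|W|$ satisfies (T+), then $F_c\le r+o(1)$. If $|W|$ satisfies (T−), then $F_c\ge r-o(1)$. These statements hold for $\mu$, and in probability for $\mu_N$.*

*Proof:* Put $p=12\ln d$ and $\ell=eLp^\gamma$. Markov's inequality gives, for every fixed symmetric $M$,

$$P\big(|W^TMW-\operatorname{tr}M|>\ell\|M\|_{HS}\big)\le d^{-12}.\tag{3}$$

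In particular, $P(W^TMW>2\ell\operatorname{tr}M)\le d^{-12}$ when $M\succeq0$.

Hölder's inequality and (H), applied with $M$ of rank one, give

$$\big\|E[WW^T1_B]\big\|\le\ell\beta\qquad\text{if }P(B)\le\beta\text{ and }\beta\ge1/d.\tag{4}$$

Fix $\eta>0$ and put $\varepsilon=d^{-1/2}\ell^{-3}$. Note that

$$1-d/(r-2\eta)^2\le1-d/(r-\eta)^2=O\big(\sqrt{\ln d/d}\big).\tag{5}$$

**a) The law.** The lower bound follows from (1), (5) and (T−).

For the upper bound, run the algorithm with

$$F^2=(r+\eta)^2+8\ell^2\varepsilon d,$$

so that $F=r+\eta+o(1)$. We show by induction that $\mu(K_k^c)\le2\varepsilon$.

Suppose this holds at step $k$. By (4), the matrix $\Delta=I-\Sigma_k$ satisfies $\|\Delta\|\le2\ell\varepsilon\le\frac12$ and $\operatorname{tr}\Delta\le2\ell\varepsilon d$. Hence $\Sigma_k^{-1}\preceq I+2\Delta$. A point outside $K_{k+1}$ must then satisfy

$$|w|\ge r+\eta\qquad\text{or}\qquad w^T\Delta w>4\ell^2\varepsilon d\ge2\ell\operatorname{tr}\Delta .$$

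By (T+) and (3), such points have mass at most $\varepsilon+d^{-12}\le2\varepsilon$. This closes the induction. The set $K_\infty$ is therefore $F$-stable, with $\Sigma(K_\infty)\succeq I/2$.

**b) Samples with $N>d^4$.** For any fixed set $K$, its empirical matrix $\Sigma_N(K)$ satisfies

$$E\|\Sigma_N(K)-\Sigma(K)\|_{HS}^2\le E|W|^4/N\le2d^2/N.\tag{6}$$

So, with probability tending to one, the error is at most $d^{-3/4}$ for $K=\mathbb R^d$ and for the set $K_\infty$ of part a).

Under (T+), that set is then stable for $\mu_N$ at level $F(1+O(d^{-3/4}))=F+o(1)$.

Under (T−), the fraction of indices with $|w_i|>r-\eta$ is at least $\frac12d^{-1/2}\ln d$ with probability tending to one, by Chebyshev's inequality. These indices have $D_i>(r-2\eta)^2$. Now (1) and (5) give $F_c(\mu_N)\ge r-2\eta$.

**c) Samples with $N\le d^4$.** With probability tending to one,

$$\max_i\big||w_i|^2-d\big|\le\ell\sqrt d,\qquad\|S-I\|_{HS}\le\frac{d\ln d}{\sqrt N},\qquad S\succeq\tfrac12I .$$

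The first two bounds follow from (3) and (6). For the third, discard the vectors with $|w_i|^2>2d$. By (3) and (4), this changes $ES$ by $o(1)$ in operator norm. The matrix Chernoff inequality [8] then bounds the failure probability by $de^{-cN/d}$.

Put $S_i=S-w_iw_i^T/N$ and $q_i=w_i^TS_i^{-1}w_i$. On the above event,

$$S_i\succeq\tfrac13I,\qquad0\le q_i\le6d,\qquad\|S_i^{-1}-I\|_{HS}\le6d\ln d/\sqrt N .$$

The vector $w_i$ is independent of $S_i$ and of $w_j$ for $j\ne i$. Apply (3) conditionally and take a union bound over at most $d^8$ events. With probability tending to one, uniformly in $i\ne j$,

$$q_i=|w_i|^2+\operatorname{tr}(S_i^{-1}-I)+o(\sqrt d),\qquad(w_i^TS_i^{-1}w_j)^2\le36\ell d.\tag{7}$$

Here we used $\ell d\ln d/\sqrt N=O(\sqrt{d/\ln d})$.

The Sherman–Morrison formula gives

$$G_{ij}=\frac{w_i^TS_i^{-1}w_j}{1+q_i/N},\qquad D_i=\frac{q_i}{1+q_i/N},\qquad\operatorname{tr}S_i^{-1}=\operatorname{tr}S^{-1}+O(d/N).$$

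The map $q\mapsto q/(1+q/N)$ has derivative $1+O(d/N)$ on $[0,6d]$, and $\ell d/N\to0$. Therefore (7) yields, uniformly,

$$D_i-D_j=|w_i|^2-|w_j|^2+o(\sqrt d).$$

Average over $j$. The mean of the $D_j$ is $d$. By (H), the mean of the $|w_j|^2$ is $d+o(\sqrt d)$ in probability. Hence

$$\max_i\big|\sqrt{D_i}-|w_i|\big|\to0\quad\text{in probability}.$$

The lower bound now follows as in part b).

Under (T+), Markov's inequality shows that at most $\varepsilon N$ indices have $D_i\ge(r+2\eta)^2$, with probability tending to one. Apply Proposition 2 with $\delta=\frac12$ and $g^2=36\ell d$. Since $\varepsilon g\to0$ and $\varepsilon g^2=o(\sqrt d)$, it gives $F_c(\mu_N)\le r+2\eta+o(1)$. Finally, $\eta$ was arbitrary. ■

## IV. Generalized Gaussian and log-concave modelling

### A. Independent sources

**Theorem 1** *Let $\xi$ have a fixed density with mean 0, variance 1, fourth moment $\kappa$, and $\|\xi\|_p\le Cp^{\gamma_0}$ for $p\ge2$, where $\gamma_0\ge0$. Let $W$ be any invertible linear mixture of $d$ independent copies of $\xi$. Then*

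$$F_c=\sqrt d+\tfrac12\sqrt{(\kappa-1)\ln d}+o(1).$$

*This holds for the law of $W$, and in probability for samples with $N\ge d(\ln d)^{7+4\gamma_0}$.*

A GG source of any fixed shape $u>0$ is covered, with

$$\gamma_0=1/u,\qquad\kappa=\frac{\Gamma(5/u)\Gamma(1/u)}{\Gamma(3/u)^2}.$$

*Proof:* Take $W=(\xi_1,\dots,\xi_d)$. Then $W^TMW-\operatorname{tr}M$ is the sum of the martingale differences

$$M_{ii}(\xi_i^2-1)+2\xi_i\sum_{j<i}M_{ij}\xi_j .$$

For martingale differences $Y_i$, Burkholder's inequality gives $\|\sum Y_i\|_p\le p(\sum\|Y_i\|_p^2)^{1/2}$. Applying it to the outer and inner sums gives the bound $Cp^2\|\xi\|_{2p}^2\|M\|_{HS}$. So (H) holds with $\gamma=2+2\gamma_0$.

For i.i.d. summands with all moments finite, the standardized sum has tail asymptotic to $1-\Phi(z)$, uniformly for $0\le z\le C\sqrt{\ln d}$ with any fixed $C$ [9]. Applied to $\sum\xi_i^2$, this is (2) with $v=\kappa-1$. Proposition 3 concludes. ■

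### B. Log-concave laws

We use four known facts. Let $Y$ be log-concave with mean $a$ and covariance $A$, and let $W$ be isotropic and log-concave in $\mathbb R^d$. The constants $c,C$ are absolute.

- **(A)** For symmetric $M$, $\operatorname{Var}\big((Y-a)^TM(Y-a)\big)\le8\|A^{1/2}MA^{1/2}\|_{HS}^2$. This is Letwin's theorem [10, Th. 1.2] after a linear change of variables. The case $A=M=I$ is the sharp thin-shell inequality of Chen and Klartag [11].
- **(B)** For polynomials $Q$ of degree at most two and $p\ge2$, $\|Q(Y)\|_p\le Cp^2\|Q(Y)\|_2$ [12].
- **(C)** For locally Lipschitz $f$, $\operatorname{Var}f(W)\le C\ln d\;E|\nabla f(W)|^2$ [13].
- **(D)** Let $\theta=tW+\sqrt t\,Z$, with $Z$ an independent standard Gaussian vector and $0<t\le c/\ln^2d$. Then $P(\|\operatorname{Cov}(W\mid\theta)\|\ge2)\le e^{-c/t}$ [14, Th. 61].

Facts (A) and (B) give (H) with $\gamma=2$. For (T+) we need the following auxiliary estimate. Its proof combines Eldan's localization [15] with Gaussian tilting, which Brazitikos and Milman [16] use for deviations below the mean.

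**Lemma 1** *For $d$ above an absolute constant, every isotropic log-concave $W$ satisfies*

$$P\big(|W|^2\ge d+z\sqrt{8d}\big)\le2e^{-z^2/2},\qquad0\le z\le2\sqrt{\ln d}.$$

*Proof:* By duality, the Cauchy–Schwarz inequality and (A), every square-integrable $f=f(Y)$ satisfies

$$\begin{aligned}|\operatorname{Cov}(Y,f)|&\le\|A\|^{1/2}\sqrt{\operatorname{Var}f},\\ \big\|\operatorname{Cov}\big((Y-a)(Y-a)^T,f\big)\big\|_{HS}&\le\sqrt8\,\|A\|\sqrt{\operatorname{Var}f}.\end{aligned}\tag{8}$$

**a) Conditioning.** Take $t=\ln d/\sqrt d$ in (D). Given $\theta$, the law of $W$ is

$$\mu_\theta\propto e^{\theta^Tw-t|w|^2/2}\mu .$$

Denote its mean and covariance by $a_\theta$ and $A_\theta$, and put $m_\theta=E[|W|^2\mid\theta]$. The Brascamp–Lieb inequality gives $\|A_\theta\|\le1/t$. With (D), all fixed moments of $\|A_\theta\|$ are therefore bounded.

Differentiating in $\theta_k$ amounts to taking a covariance with $W_k$ under $\mu_\theta$. By (8), the Jacobians of $m_\theta$, $a_\theta$ and $A_\theta$ have Hilbert–Schmidt norms at most

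$$\|A_\theta\|^{1/2}\operatorname{Var}(|W|^2\mid\theta)^{1/2},\qquad\sqrt d\,\|A_\theta\|,\qquad\sqrt{8d}\,\|A_\theta\|^{3/2}.$$

Each has $L^p$ norm at most $C_p\sqrt d$ for fixed $p$. For the first, use Hölder's inequality and $E\operatorname{Var}(|W|^2\mid\theta)^p\le E(|W|^2-d)^{2p}\le C_pd^p$.

Poincaré constants are subadditive under independent sums. By (C), that of $\theta$ is at most $Ct^2\ln d+t\le2t$. Let $h$ be any of the three maps, with values normed by the Euclidean or Hilbert–Schmidt norm. The Poincaré inequality, applied coordinatewise, gives $E|h-Eh|^2\le Ctd$. Its standard consequence $\|f-Ef\|_p\le Cp\sqrt t\,\|\nabla f\|_p$, applied to $f=|h-Eh|$, then gives

$$\big\||h-Eh|\big\|_p\le C_p\sqrt{td}=C_pd^{1/4}\sqrt{\ln d}.$$

We have $Em_\theta=d$, $Ea_\theta=0$ and $0\preceq EA_\theta\preceq I$. Taking $p=48$ shows that, outside an event of probability $d^{-3}$,

$$\|A_\theta\|\le2,\quad|m_\theta-d|\le d^{1/3},\quad|a_\theta|\le d^{1/3},\quad\|A_\theta\|_{HS}\le\sqrt d+d^{1/3}.\tag{9}$$

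**b) Tilting.** Fix $\theta$ satisfying (9), and put $\lambda=z/\sqrt{8d}\le\sqrt{\ln d/d}$. For $0\le s\le\lambda$, the law $\pi_s\propto e^{s|w|^2}\mu_\theta$ is log-concave, because $\lambda<t/2$.

Let $a(s)$ and $A(s)$ be its mean and covariance, and let $V(s)=\operatorname{Var}_{\pi_s}|W|^2$. Expanding $|w|^2$ around $a$ and using (A) gives

$$\sqrt V\le\sqrt8\,\|A\|_{HS}+2\|A\|^{1/2}|a|.\tag{10}$$

In particular $V(0)<9d$. Differentiating in $s$ amounts to taking a covariance with $|W|^2$. As long as $V\le9d$, (8) yields

$$|a'|\le3\sqrt d\,\|A\|^{1/2},\qquad\|A'\|_{HS}\le9\sqrt d\,\|A\|.$$

Gronwall's lemma gives $\|A(s)\|\le2e^{9\sqrt{\ln d}}=d^{o(1)}$. Integrating, both $|a(s)-a(0)|$ and $\|A(s)-A(0)\|_{HS}$ are at most $d^{o(1)}$. Now (9) and (10) give

$$\sqrt{V(s)}\le\sqrt{8d}+d^{2/5}<3\sqrt d .$$

By continuity, this bound holds on all of $[0,\lambda]$.

The function $s\mapsto\ln E[e^{s|W|^2}\mid\theta]$ has first derivative $m_\theta$ at $0$ and second derivative $V(s)$. Chernoff's bound therefore gives

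$$P\big(|W|^2\ge d+z\sqrt{8d}\mid\theta\big)\le\exp\Big(-z^2+\lambda d^{1/3}+\tfrac{z^2}2(1+d^{-1/10})^2\Big).$$

The right side is $(1+o(1))e^{-z^2/2}$. The exceptional probability $d^{-3}$ is negligible, since $e^{-z^2/2}\ge d^{-2}$. ■

**Theorem 2** *Over all zero-mean log-concave densities on $\mathbb R^d$,*

$$\sup_\mu F_c(\mu)=\sqrt d+\sqrt{2\ln d}+o(1).$$

*Moreover, fix $\eta>0$ and let $N\ge d\ln^7d$.*

*a) With $F=\sqrt d+\sqrt{2\ln d}+\eta$, the probability of collapse on $N$ independent observations tends to zero, uniformly over these laws.*

*b) With $F=\sqrt d+\sqrt{2\ln d}-\eta$, it tends to one when the coordinates are independent with density $e^{-(x+1)}1_{x>-1}$.*

*Proof:* Every sequence of isotropic log-concave laws satisfies (H) with $\gamma=2$ and, by Lemma 1, (T+) with $v=8$. Proposition 3 gives the upper bounds. They are uniform because the sequence is arbitrary.

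The law in b) is isotropic and log-concave, with $\kappa=9$. As in Theorem 1, it satisfies (2) with $v=8$. Proposition 3 gives the lower bounds. ■

### C. Short Gaussian records

When $N$ is proportional to $d$, the sample has a smaller critical multiplier than its law.

**Theorem 3** *Fix $\delta>0$. For $N\ge(1+\delta)d$ independent observations of a non-degenerate zero-mean Gaussian vector,*

$$F_c(\mu_N)=\sqrt d+\sqrt{\tfrac12(1-d/N)\ln d}+o(1)\quad\text{in probability}.$$

*Proof:* For $N>d^4$ this follows from Theorem 1. Otherwise put $y=d/N$ and $v=2(1-y)$, and fix $\eta>0$. The matrix $H=(G_{ij}/N)$ is the orthogonal projection onto a uniformly distributed $d$-dimensional subspace of $\mathbb R^N$.

**a) Diagonal entries.** The variable $D_1/N$ has the law $\mathrm{Beta}(\frac d2,\frac{N-d}2)$. Let $f$ be the density of $(D_1-d)/\sqrt{vd}$, and put $s=z\sqrt{v/d}$. Uniformly for $|z|\le d^{1/7}$,

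$$\ln\frac{f(z)}{f(0)}=\Big(\frac d2-1\Big)\ln(1+s)+\Big(\frac{N-d}2-1\Big)\ln\Big(1-\frac{ys}{1-y}\Big)=-\frac{z^2}2+o(1).$$

Since $f$ is log-concave, $f(z)\le f(0)e^{-|z|d^{1/7}/3}$ outside this range. It follows that (2) holds for $R=\sqrt{D_1}$, even up to $z=\ln d$. A union bound gives $\max_iD_i\le d(1+o(1))$ with probability tending to one. In particular, $\max_iD_i\le(1-\delta')N$ for a fixed $\delta'>0$.

**b) Upper bound.** Given $H_{ii}$, the vector $(H_{ij})_{j\ne i}$ is uniform on a sphere of radius at most $\sqrt{H_{ii}}$ in $\mathbb R^{N-1}$. Spherical concentration and a union bound give $G_{ij}^2\le Cd\ln d$ for all $i\ne j$, with probability tending to one.

By (T+) and Markov's inequality, the fraction of indices with $D_i\ge(r+\eta)^2$ is at most $d^{-1/2}\ln^{-2}d$ with probability tending to one. Proposition 2 yields $F_c(\mu_N)\le r+\eta+o(1)$.

**c) Lower bound.** Let $\varphi$ equal $0$ below $(r-2\eta)^2$, equal $1$ above $(r-\eta)^2$, and be linear in between. Put

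$$T=N^{-1}\sum_i\varphi(NH_{ii}).$$

By (T−), $ET\ge d^{-1/2}\ln d$. Write $H=UPU^T$, with $P$ a fixed projection and $U$ Haar distributed on $SO(N)$. Since $\varphi$ has Lipschitz constant at most $1/(\eta\sqrt d)$, the map $U\mapsto T$ has Lipschitz constant at most $2\sqrt N/(\eta\sqrt d)$ in the Hilbert–Schmidt metric.

A 1-Lipschitz function on $SO(N)$ has variance at most $C/N$ [17, Ch. 5]. So $\operatorname{Var}T\le C/(\eta^2d)$, and $T\ge\frac12d^{-1/2}\ln d$ with probability tending to one. The fraction of indices with $D_i>(r-2\eta)^2$ is at least $T$. Hence (1) and (5) give $F_c(\mu_N)\ge r-2\eta$. ■

## V. Discussion

*1) The sufficient condition of [1]:* That condition replaces the density on $[-a,a]$ by its value at $a$. For a radially decreasing density $p$ on $\mathbb R^d$, the same step shows that the ball $B_a$ is $F$-stable when

$$F^2\ge\frac{d+2}{p(a)\operatorname{vol}B_a}.$$

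For $d=1$ this is the bound $3/(2ap(a))$ of [1]. For the standard Gaussian law, the denominator is largest at $a^2=d$, where it is asymptotic to $(\pi d)^{-1/2}$. The resulting multiplier is asymptotic to $\pi^{1/4}d^{3/4}$, whereas $F_c\sim\sqrt d$.

*2) Chi-square thresholds:* For fixed $\alpha$, the choice $F^2=\chi^2_{d,1-\alpha}$ gives $F=\sqrt d+O(1)$. Under Theorem 1, the iterated rule therefore collapses for large $d$, even on uncontaminated Gaussian data. This includes the level $0.975$.

The choice $\alpha=d^{-\beta}$ gives $F=\sqrt d+\sqrt{\beta\ln d}+o(1)$. The critical exponent is thus $\beta=1/2$ for the Gaussian law, $\beta=(\kappa-1)/4$ for the sources of Theorem 1, and $\beta=2$ for the log-concave class.

*3) Maximal extraction:* In [1], the multiplier is lowered in order to extract as much as possible. By Proposition 1, any run that does not collapse retains mass at least $d/F_c^2$. For a zero-mean log-concave law, whatever $F$ is chosen, the algorithm therefore deletes either everything or a fraction at most

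$$(\sqrt8+o(1))\sqrt{\ln d/d}.$$

*4) Scope:* The theorems are asymptotic in $d$ and give no numerical guarantee for a few channels. They assume a known zero mean, independent coefficient vectors, and normalization by $N$. They concern collapse, and make no claim about denoising error. Theorem 2 relies on the recent preprint [10]; Theorems 1 and 3 do not.

## VI. Conclusion

Under the moment condition (H), collapse in high dimension is governed by the tail of the norm near probability $d^{-1/2}$. This yields a shape-adapted critical multiplier for independent GG sources. It also shows that $\sqrt d+\sqrt{2\ln d}$ is, up to $o(1)$, the smallest multiplier that works for all zero-mean log-concave laws. For non-Gaussian samples with $N$ proportional to $d$, the critical value is not determined here.
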